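# Undiscounted dynamic discrete choice with hidden states and the Lucas critique

Claude

*Autonomous unpublished manuscript*

## 1 Model set up

In this section we describe the model and the data. Rosaia (2019) shows that, when agents maximize their average payoff per stage, steady state demand is the gradient of a convex surplus function, even after mixing over agents. But steady states are seldom observed at many prices. One usually observes how demand moves while prices fluctuate, and this relation changes with the law of motion of prices (Lucas 1976). The standard remedy is to specify the agents' state variables and estimate their payoffs (Rust 1987; Hendel and Nevo 2006; Gowrisankaran and Rysman 2012). We ask what optimization implies across price regimes when the state variables are unknown.

We answer this question for aggregate data, payoffs that are linear in prices, and exogenous prices that follow an autoregression with occasional resets. Theorem 8 gives necessary and sufficient conditions, up to uniform approximation, for the demand observed in finitely many regimes to come from one population of undiscounted agents. The conditions involve a Koopmans problem on price histories, which is computed from the data. Its value is the sharp lower bound on the welfare effect of a change of regime, and it determines the identified set for steady state demand (Section 3). With any fixed discount factor below one, in contrast, there is no restriction on demand across regimes (Theorem 16).

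A *model* consists of a finite state space $X$, finite action sets $A(x)$, transition probabilities $p_a(x'|x)$, shock distributions $q(\cdot|x)$, payoffs $u_{a,x}$ and bundles $g_{a,x}\in Y$. The stage payoff is
$$u_{a,x}+\delta\cdot g_{a,x}+\epsilon_a .$$
Here $g_{a,x}$ lists the expected quantities of $J$ goods. The set $Y\subset\mathbb R^J$ is compact and convex with nonempty interior, for example the simplex of market shares. The vector $\delta$ is minus the vector of prices, and for brevity we call it the price.

The analyst knows $Y$, but knows nothing else about the model and observes neither states nor actions. The state can thus include inventories, habits, serially correlated tastes, or advance information about them.

**Assumption 1.** *Given $x$, the shock $\epsilon$ is independent of the past and of prices, and its law $q(\cdot|x)$ has a positive density and a finite mean. Given $(x,a)$, the next state is drawn from $p_a(\cdot|x)$ independently of shocks, prices and the past.*

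**Assumption 2.** *Let $P_0$ be the transition matrix on $X$ when actions are drawn uniformly. For some $N$, all entries of $P_0^N$ are at least $\omega>0$.*

The second assumption adds aperiodicity to the connectedness condition of Rosaia (2019). Let $W_x(v)=\mathrm E\max_a(v_a+\epsilon_a)$, and let $W_x^*$ be its convex conjugate. The function $W_x$ is convex and continuously differentiable, its gradient is the strictly positive vector of choice probabilities, and
$$W_x(v)\ \ge\ \sigma\cdot v-W_x^*(\sigma),\qquad\text{with equality if }\sigma=\nabla W_x(v)\tag{1}$$
(see Chiong, Galichon and Shum 2016). A model is *logit* if $W_x(v)=\tau\log\sum_a e^{v_a/\tau}$ at every state, for one scale $\tau>0$.

### 1.1 Price regimes

Prices are common to all agents, who know their law of motion.

**Definition 3.** A *regime* is a compact convex set $D\subset\mathbb R^J$ with a law of motion
$$\delta_{t+1}=\rho_{t+1}\delta_t+(1-\rho_{t+1})e_{t+1}.$$
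The pairs $(\rho_t,e_t)\in[0,1]\times D$ are i.i.d., $\alpha=\Pr(\rho_t=0)$ is positive, and the law $\Lambda$ of $e_t$ given $\rho_t=0$ has support $D$.

This covers i.i.d. prices ($\rho_t=0$) and sticky prices ($\rho_t\in\{0,1\}$). It also covers a constant price, $D=\{d\}$, which we call regime $d$.

Let $\bar\rho=\mathrm E\rho_t<1$, and let $Q$ be the transition kernel of prices. Applied to a function of several variables, $Q$ acts on the last one. Two regimes are *distinct* if their sets $D$ or their kernels differ.

Since $Q\ge\alpha\Lambda$, prices have a unique stationary distribution, with support $D$. We denote its mean by $\bar\delta$. If $\phi$ is continuous with stationary mean $\bar\phi$, then $\chi=\sum_{t\ge0}(Q^t\phi-\bar\phi)$ is continuous and solves
$$\chi+\bar\phi=\phi+Q\chi.\tag{2}$$

### 1.2 Outcomes

Fix a model and a regime. For $\beta\in(0,1]$ and continuous $V$ on $X\times D$, let
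$$\mathcal T_\beta V(x,\delta)=W_x\Big(\big(u_{a,x}+\delta\cdot g_{a,x}+\beta\textstyle\sum_{x'}p_a(x'|x)\,QV(x',\delta)\big)_{a\in A(x)}\Big),$$
and write $\mathcal T=\mathcal T_1$. For $\beta<1$, let $V^\beta$ be the fixed point of the contraction $\mathcal T_\beta$. The next lemma is the usual vanishing discount argument.

**Lemma 4.**

1. *There are a continuous $\psi$, unique up to a constant, and a unique scalar $w$ such that $\psi+w=\mathcal T\psi$.*
2. *We have $\psi(x,\delta)-\psi(x',\delta)\le\Delta$ for all $x,x',\delta$, where $\Delta$ depends only on the model and on $D$.*
3. *If $\Psi$ is continuous and $\mathcal T\Psi\le\Psi+z$ for a scalar $z$, then $w\le z$.*
4. *As $\beta\to1$, $(1-\beta)V^\beta\to w$ uniformly, and $V^\beta\to\psi$ uniformly up to additive constants.*

*Proof.* Let $|Y|=\max_{y\in Y}|y|$. The operator $\mathcal T_\beta$ maps functions that are $L$-Lipschitz in $\delta$ to functions that are $(|Y|+\bar\rho L)$-Lipschitz. Hence $V^\beta$ is Lipschitz with constant $|Y|/(1-\bar\rho)$.

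Let $C$ bound $|u_{a,x}+\delta\cdot g_{a,x}|+\mathrm E\max_a|\epsilon_a|$, so that $(1-\beta)|V^\beta|\le C$. Put $m(\delta)=\max_xV^\beta(x,\delta)$ and $\Delta^\beta=\max(m-V^\beta)$. Iterating $m\le C+\beta Qm$ and $V^\beta\ge-C+\beta P_0QV^\beta$ gives
$$m\le NC+\beta^NQ^Nm,\qquad V^\beta\ge-NC+\beta^NQ^Nm-(1-\omega)\Delta^\beta .$$
So $\Delta^\beta\le\Delta:=2NC/\omega$. By the Arzelà–Ascoli theorem, every sequence $\beta\to1$ has a subsequence along which the limits in part 4 exist. They solve $\psi+w=\mathcal T\psi$ and satisfy part 2.

For part 3, let $M=\max(\psi-\Psi)$, and evaluate $\psi+w\le\mathcal T\Psi+M\le\Psi+z+M$ at a maximizer. Part 3 implies that $w$ is unique.

If $\psi'$ is a second solution, convexity of $W_x$ bounds $\psi-\psi'$ by its expected value next period under the choice probabilities of $\psi$. These are positive and $\Lambda$ has full support, so every successor of a maximizer of $\psi-\psi'$ is a maximizer. By Assumption 2, $\psi-\psi'$ is constant. This proves part 1, and hence part 4. $\square$

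The scalar $w$ is the optimal average payoff per stage, which we call the *surplus*. The choice probabilities $\sigma(a|x,\delta)$ are the gradient of $W_x$ at its argument in $\mathcal T\psi$. Let $P(\delta)$ be the transition matrix that they induce on $X$.

A *history* is a sequence of past prices $h=(h_1,h_2,\dots)\in H=D^{\mathbb N}$, most recent first. We give $H$ the product topology and write $h\delta=(\delta,h_1,h_2,\dots)$.

Choice probabilities are bounded away from zero, so the entries of any product of $N$ matrices $P(\delta)$ are too. Hence $\pi_0P(h_T)\cdots P(h_1)$ converges as $T\to\infty$, uniformly in $h$ and in the initial distribution $\pi_0$. The limit $\pi(h)$ is the distribution of agents over states. It is continuous and satisfies $\pi(h\delta)=\pi(h)P(\delta)$.

The analyst observes the *reduced form*
$$s(h,\delta)=\sum_x\pi(x|h)\sum_a\sigma(a|x,\delta)\,g_{a,x},$$
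which is the regression of aggregate quantities on current and past prices. In regime $d$, it is just steady state demand at $d$, and $w$ is the value of Problem 4 in Rosaia (2019).

**Definition 5.** Fix regimes $r=1,\dots,R$. The *outcome* of a model is the list $(s_r,w_r)_r$ of its reduced forms and surpluses. A *population* is a probability distribution over models with integrable surpluses, and its outcome is the average outcome. A list of continuous functions $s_r:H_r\times D_r\to Y$ and scalars $w_r$ is *rationalizable* if it is a uniform limit of outcomes of populations.

We allow limits because the analyst has no bound on the number of states.

## 2 The imitation problem

In this section we characterize the rationalizable outcomes. The idea is that an agent can always act as she would in another regime, along a fictitious sequence of prices of her choosing. The reduced form tells us what she would buy. We first show that it also tells us her average payoff.

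### 2.1 Representation

Fix a regime and a continuous $s:H\times D\to\mathbb R^J$. With prices starting from $\delta_0=\delta$, define
$$b(h,\delta)=\mathrm E\sum_{t\ge0}\rho_1\cdots\rho_t\;s(h\delta_0\cdots\delta_{t-1},\delta_t),$$
$$\xi(h,\delta)=\int_D\int_0^1b\big(h,e+t(\delta-e)\big)\cdot(\delta-e)\,dt\,\Lambda(de),$$
$$c(h,\delta)=\xi(h,\delta)-Q\xi(h\delta,\delta)-\delta\cdot s(h,\delta).$$
These functions are continuous. They are bounded linear functions of $s$ in the supremum norm, with bounds that depend only on the regime. The line integral from $e$ to $\delta$ is antisymmetric, so $\int\xi(h,\cdot)\,d\Lambda=0$.

Thus $\xi$ is an area under a demand curve, and $c$ is a revealed payoff net of payments. The next lemma is a long-run version of the envelope and payoff equivalence theorems of Pavan, Segal and Toikka (2014), with prices in the role of types.

**Lemma 6.** *Suppose that continuous functions $U,V$ on $H\times D$ and a scalar $w$ satisfy*
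$$V(h,\delta)+w\ \ge\ U(h,\hat\delta)+\delta\cdot s(h,\hat\delta)+QV(h\hat\delta,\delta)\tag{3}$$
*for all $h,\delta,\hat\delta$, with equality when $\hat\delta=\delta$. Let $\bar V(h)=\int V(h,\cdot)\,d\Lambda$. Then*
$$V(h,\delta)=\xi(h,\delta)+\bar V(h),\qquad U(h,\delta)=w+c(h,\delta)+\bar V(h)-\bar V(h\delta).\tag{4}$$
*Consequently, for all $h,\delta,\hat\delta$,*
$$\xi(h,\delta)\ \ge\ c(h,\hat\delta)+\delta\cdot s(h,\hat\delta)+Q\xi(h\hat\delta,\delta),\tag{5}$$
*and (5) has the same slack as (3).*

*Proof.* Run two price processes from $\delta$ and $\hat\delta$ with the same draws $(\rho_t,e_t)$, so that $\delta_t-\hat\delta_t=\rho_1\cdots\rho_t(\delta-\hat\delta)$. Subtracting from (3) the equality at $(h,\hat\delta,\hat\delta)$ gives
$$V(h,\delta)-V(h,\hat\delta)\ge(\delta-\hat\delta)\cdot s(h,\hat\delta)+\mathrm E\big[V(h\hat\delta,\delta_1)-V(h\hat\delta,\hat\delta_1)\big].$$
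Iterate this inequality. After $T$ steps the remainder is at most $2\|V\|(1-\alpha)^T$ in absolute value. Therefore
$$V(h,\delta)-V(h,\hat\delta)\ge(\delta-\hat\delta)\cdot b(h,\hat\delta).$$
Applied in both directions along partitions of a segment, this shows that $V(h,\delta)-V(h,e)$ is the line integral of $b(h,\cdot)$ from $e$ to $\delta$. Averaging over $e$ gives the first identity in (4). Equality in (3) gives the second. Substituting both in (3) gives (5). $\square$

Condition (5) involves only $s$. It is the counterpart of the integral monotonicity condition of Pavan, Segal and Toikka. With i.i.d. prices it says that $s(h,\cdot)$ is cyclically monotone for each $h$, and it places no restriction on the dependence on $h$.

### 2.2 Characterization

Suppose now that the true price $\delta$ follows regime $r$, while the agent feeds fictitious prices $\hat\delta\in D_k$ into her decision rule for regime $k$. Her state is the pair formed by the fictitious history $h$ and the true price.

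**Definition 7.** Let $\mathscr M_k(r)$ be the set of probability measures $\nu$ over $(h,\hat\delta,\delta)\in H_k\times D_k\times D_r$ such that
$$\int\big[Q_r\Psi(h\hat\delta,\delta)-\Psi(h,\delta)\big]\,d\nu=0$$
for every continuous $\Psi$. The *imitation value* is
$$I_k(r)=\max_{\nu\in\mathscr M_k(r)}\int\big[c_k(h,\hat\delta)+\delta\cdot s_k(h,\hat\delta)\big]\,d\nu.\tag{6}$$

The set $\mathscr M_k(r)$ consists of the steady state outcomes of the imitating agent. It is weakly compact, and it is nonempty because $\hat\delta$ can be held constant. Under each of its elements, $\delta$ has the stationary distribution of regime $r$, and $h\hat\delta$ has the same law as $h$.

If regime $k$ is i.i.d. and (5) holds, then $-c_k$ is the convex conjugate of $\xi_k(h,\cdot)$ evaluated at $s_k$. Problem (6) is then a regularized Koopmans problem like that of Rosaia (2019), with price histories as states.

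The value $I_k(r)$ is a sublinear and Lipschitz function of $s_k$. By the minimax theorem for a continuous bi-affine function on a product of two convex sets, one of them compact (Sion 1958),
$$I_k(r)=\inf_\Psi\ \max_{h,\hat\delta,\delta}\Big[c_k(h,\hat\delta)+\delta\cdot s_k(h,\hat\delta)+Q_r\Psi(h\hat\delta,\delta)-\Psi(h,\delta)\Big].\tag{7}$$
If $k$ is a constant regime $d$ with demand $y$, then $c_k=-d\cdot y$, and
$$I_d(r)=y\cdot(\bar\delta_r-d).\tag{8}$$

**Theorem 8.** *Fix finitely many distinct regimes. A list of continuous functions $s_r:H_r\times D_r\to Y$ and scalars $w_r$ is rationalizable if and only if*

*(a) each $s_r$ satisfies (5), and*

*(b) $w_r-w_k\ge I_k(r)$ for all $r\ne k$.*

*In that case it is a uniform limit of outcomes of single logit models.*

When all regimes are constant, (b) says that demand is a subgradient of the surplus. This is the duality in Theorem 20 of Rosaia (2019), and it leads to the cyclical inequalities of Rockafellar (1966) and Afriat (1967). In Theorem 8 each observation is an entire regime, and the cost of another observation's bundle is replaced by the value of (6).

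Existing revealed preference tests for dynamic demand assume perfect foresight and specify how the past enters utility (Browning 1989; Crawford 2010). Identification results for dynamic discrete choice use observed states (Kalouptsidi, Scott and Souza-Rodrigues 2021), or panel data and restrictions on the hidden state (Hu and Shum 2012; Bunting 2023). McKay and Wolf (2023) obtain counterfactuals across regimes in linear models, from responses to news at all horizons. To our knowledge, a characterization for an unrestricted hidden state is new.

Sufficiency is relative to what the analyst knows here. With panel data, or with knowledge of the action sets, (a) and (b) remain necessary but need not be sufficient.

*Proof of necessity.* Take a model and any two regimes $k,r$, possibly equal. For $h\in H_k$, $\hat\delta\in D_k$ and $\delta\in D_r$, put
$$U_k(h,\hat\delta)=\sum_x\pi_k(x|h)\Big[\sum_a\sigma_k(a|x,\hat\delta)u_{a,x}-W_x^*\big(\sigma_k(\cdot|x,\hat\delta)\big)\Big],$$
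$$V_{kr}(h,\delta)=\sum_x\pi_k(x|h)\,\psi_r(x,\delta).$$
Both functions are continuous. Apply (1) with $\sigma=\sigma_k(\cdot|x,\hat\delta)$ to the Bellman equation of regime $r$, and average over $\pi_k(h)$. Since $\pi_k(h)P_k(\hat\delta)=\pi_k(h\hat\delta)$, we get
$$V_{kr}(h,\delta)+w_r\ \ge\ U_k(h,\hat\delta)+\delta\cdot s_k(h,\hat\delta)+Q_rV_{kr}(h\hat\delta,\delta),\tag{9}$$
with equality if $r=k$ and $\hat\delta=\delta$.

For $r=k$, Lemma 6 gives (a), and it shows that $\int U_k\,d\nu=w_k+\int c_k\,d\nu$ for every $\nu\in\mathscr M_k(r)$ and every $r$. Integrating (9) against $\nu$ then gives (b).

Conditions (a) and (b) are families of continuous linear inequalities in $(s,w)$. They therefore pass to populations and to uniform limits. $\square$

### 2.3 Construction

Sufficiency takes three steps. We make the inequalities strict, build one model for each regime, and join these models into one. Throughout, $y_0$ is an interior point of $Y$.

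The first step uses an auxiliary agent who bets on next period's price through a quadratic scoring rule (see Savage 1971). Her behavior reveals the regime.

**Lemma 9.** *Every list satisfying (a) and (b) is a uniform limit of lists, with values in $Y$, for which (b) is strict and (5) holds with slack at least $\varepsilon|\delta-\hat\delta|^2$, for some $\varepsilon>0$.*

*Proof.* Suppose $r\neq k$ and $D_r\subseteq D_k$. Then $Q_r(\cdot|\delta)\neq Q_k(\cdot|\delta)$ for some $\delta\in D_r$: either the supports differ, or $D_r=D_k$ and the kernels differ. So the polynomials $\phi$ with $Q_r\phi=Q_k\phi$ on $D_r$ form a proper subspace.

Take a polynomial outside these finitely many subspaces, and add a small generic multiple of it to $2+|\delta|^2$. This gives a polynomial $\phi$, still outside them, with $\phi\ge1$ and $\nabla^2\phi\succeq\mathrm{Id}$ on the convex hull of $\bigcup_rD_r$. Put $\theta_r=Q_r\phi\ge1$ and
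$$\ell_{kr}(\delta)=\min_{\hat\delta\in D_k}\tfrac12\Big[|\delta-\hat\delta|^2+\big(\theta_r(\delta)-\theta_k(\hat\delta)\big)^2\Big].$$
For $r\ne k$, this function is continuous, nonnegative and not identically zero on $D_r$.

Use (2) to solve $\chi_r+w_r^0=\frac12\theta_r^2+Q_r\chi_r$, and define
$$s_k^0(h,\hat\delta)=\theta_k(h_1)\nabla\phi(\hat\delta),\qquad V_{kr}(h,\delta)=\theta_k(h_1)\phi(\delta)+\chi_r(\delta),$$
$$U_k(h,\hat\delta)=\theta_k(h_1)\big[\phi(\hat\delta)-\hat\delta\cdot\nabla\phi(\hat\delta)\big]-\tfrac12\theta_k(\hat\delta)^2 .$$
With these functions and $w_r^0$, the left side of (9) minus the right side equals
$$\theta_k(h_1)\big[\phi(\delta)-\phi(\hat\delta)-(\delta-\hat\delta)\cdot\nabla\phi(\hat\delta)\big]+\tfrac12\big(\theta_r(\delta)-\theta_k(\hat\delta)\big)^2 .$$

For $r=k$, this vanishes at $\hat\delta=\delta$ and is at least $\frac12|\delta-\hat\delta|^2$. By Lemma 6, $s^0_k$ satisfies (5) with that slack.

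For $r\neq k$, it is at least $\ell_{kr}(\delta)$, which has positive stationary mean. Integrating as in the proof of necessity shows that $(s^0,w^0)$ satisfies (b) strictly.

The list $(y_0,\,y_0\cdot\bar\delta_r)_r$ is the outcome of a model with one state and one action, so it satisfies (a) and (b). Choose $\gamma>0$ so small that $y_0+\gamma s_r^0$ takes values in $Y$ for every $r$. Then
$$(1-t)(s_r,w_r)+t\,\big(y_0+\gamma s^0_r,\ y_0\cdot\bar\delta_r+\gamma w_r^0\big)$$
has the required properties for every $t\in(0,1)$. Let $t\to0$. $\square$

The second step builds an agent whose only options are to imitate the data.

**Lemma 10.** *Suppose that in regime $k$ a continuous $Y$-valued $s$ satisfies (5) with slack at least $\varepsilon|\delta-\hat\delta|^2$, and let $w\in\mathbb R$. There are logit models $\mathcal B_n$ whose surplus in regime $k$ is $w$, whose reduced forms in regime $k$ converge uniformly to $s$, and whose surplus in any regime $r$ satisfies*
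$$\limsup_nw_r(\mathcal B_n)\le w+I_k(r).$$

*Proof.* We drop the index $k$. All $o(1)$ terms are uniform.

The actions form a finite $1/n$-dense set $G_n\subseteq D$. The state $m\in G_n^n$ lists the last $n$ actions, and we identify it with a history by padding it with a fixed price. Action $a$ leads to the state $m\oplus a$, obtained by adding $a$ and dropping the oldest entry. Assumption 2 holds with $N=n$. Put $g_{a,m}=s(m,a)$, and take any scales $\tau_n\to0$ with $\tau_n\log|G_n|\to0$.

The kernel $Q^\circ=Q-\alpha\Lambda$ is nonnegative with mass $1-\alpha$, and $Q^\circ\xi=Q\xi$. Let $\psi_n$ be the fixed point of the contraction
$$\psi(m,\delta)\ \mapsto\ \tau_n\log\sum_{a\in G_n}\exp\frac{c(m,a)+\delta\cdot s(m,a)+Q^\circ\psi(m\oplus a,\delta)}{\tau_n}.$$
The histories $m\oplus a$ and $ma$ share their first $n$ entries. Condition (5) holds with equality at $\hat\delta=\delta$. So, by uniform continuity, this map sends $\xi$ to $\xi+o(1)$. Its modulus $1-\alpha$ does not depend on $n$, hence $\psi_n=\xi+o(1)$.

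Now define the payoffs
$$u_{a,m}=w+c(m,a)-\alpha\int\psi_n(m\oplus a,\cdot)\,d\Lambda=w+c(m,a)+o(1).$$
With these payoffs, $\psi_n+w=\mathcal T\psi_n$ holds exactly. The slack in (5) gives
$$\sigma(a|m,\delta)\le\exp\frac{o(1)-\varepsilon|a-\delta|^2}{\tau_n}.$$
For fixed $\zeta>0$, the probability that $|a-\delta|>\zeta$ is thus eventually at most $|G_n|e^{-\varepsilon\zeta^2/2\tau_n}$, which tends to zero.

So for fixed $T$, the last $T$ actions are within $\zeta$ of the corresponding prices with probability tending to one, uniformly over price histories. Since $s$ is uniformly continuous, the reduced forms converge uniformly to $s$.

Finally, take $\Psi$ attaining the infimum in (7) up to $\eta$, and restrict it to the states of $\mathcal B_n$. In regime $r$ we have $\mathcal T\Psi\le\Psi+w+I_k(r)+\eta+o(1)$. Apply part 3 of Lemma 4 and let $\eta\to0$. $\square$

The third step lets the agent choose among several models, with rare occasions to reconsider.

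**Lemma 11.** *Let $\mathcal B_1,\dots,\mathcal B_R$ be logit models with a common scale, such that $w_r(\mathcal B_r)>w_r(\mathcal B_k)$ for all $k\ne r$. Then $\big(s_r(\mathcal B_r),w_r(\mathcal B_r)\big)_r$ is a uniform limit of outcomes of logit models.*

*Proof.* Take the disjoint union of the models and add a state $*$. At $*$ the actions are $k=1,\dots,R$. Each has payoff zero and bundle $y_0$, and action $k$ leads to a fixed state $x_k$ of $\mathcal B_k$.

Fix $\beta<1$ and a regime $r$, and let $V^\beta$ be the discounted value function of this system. Now modify all transitions, so that they are followed with probability $\beta$ and replaced by a move to $*$ with probability $1-\beta$. The resulting *undiscounted* model satisfies Assumption 2.

Use (2) to solve $\chi+w=(1-\beta)Q_rV^\beta(*,\cdot)+Q_r\chi$. Substitution shows that $\psi(x,\delta)=V^\beta(x,\delta)+\chi(\delta)$ and $w$ solve the Bellman equation of the modified model. So its choice probabilities are those of the discounted system, and its surplus is the stationary mean of $(1-\beta)V^\beta(*,\cdot)$.

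Let $\beta\to1$. By part 4 of Lemma 4, $(1-\beta)V^\beta(x_k,\cdot)\to w_r(\mathcal B_k)$ uniformly. Hence $w\to w_r(\mathcal B_r)$, and the agent chooses $r$ at $*$ with probability tending to one, uniformly in $\delta$. By the same lemma, the choice probabilities inside $\mathcal B_r$ converge uniformly to the undiscounted ones.

The dates of the visits to $*$ are independent of choices and prices. So for fixed $T$, with probability tending to one uniformly over price histories, the agent was in $\mathcal B_r$ at date $-T$ and has stayed there since. The distribution over the states of $\mathcal B_r$ forgets its value at date $-T$ uniformly as $T$ grows. Letting $\beta\to1$ and then $T\to\infty$ gives uniform convergence of the reduced forms. $\square$

*Proof of sufficiency in Theorem 8.* By Lemma 9 we may assume that the inequalities are strict. Apply Lemma 10 to each $(s_k,w_k)$, using common scales $\tau_n$, to get models $\mathcal B_{k,n}$. For $k\neq r$,
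$$\limsup_nw_r(\mathcal B_{k,n})\le w_k+I_k(r)<w_r=w_r(\mathcal B_{r,n}).$$
So Lemma 11 applies for all large $n$. Let $n\to\infty$. $\square$

## 3 Identification

In this section we derive identified sets from Theorem 8. A value of an unobserved quantity is *compatible* with the data if it is the limit of that quantity along some sequence of populations whose reduced forms converge uniformly to the observed ones.

### 3.1 Welfare across regimes

Surpluses are not observed. Eliminating them from Theorem 8 gives all the restrictions that the theory places on demand across regimes.

**Corollary 12.** *Continuous $Y$-valued reduced forms in finitely many distinct regimes are part of a rationalizable list if and only if each satisfies (5) and*
$$I_{r_1}(r_2)+I_{r_2}(r_3)+\dots+I_{r_n}(r_1)\le0$$
*for every cycle of regimes. In that case, the compatible values of $w_r-w_k$ form the interval $[L(k,r),-L(r,k)]$, where $L(k,r)$ is the largest sum of imitation values along a path from $k$ to $r$, and $L(k,k)=0$.*

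*Proof.* Summing (b) along cycles and paths gives the inequalities and the bounds. Conversely, if no cycle has a positive sum, then $w_j=L(k,j)$ and $w_j=L(r,j)$ both satisfy (b). They attain the two ends of the interval, and the set of solutions of (b) is convex. $\square$

Next suppose that only one regime is observed.

**Corollary 13.** *Let a continuous $Y$-valued $s$ satisfy (5) in regime $k$. For every regime $r$, the smallest compatible value of $w_r-w_k$ is $I_k(r)$. For any finite set of regimes, one sequence of logit models attains all these bounds.*

*Proof.* The bound follows from (b) and the continuity of $I_k(r)$ in $s$. To attain it, approximate $s$ as in Lemma 9 and apply Lemma 10 to each approximation. $\square$

As an example, let $J=1$ and let the observed prices be i.i.d. with mean zero and variance $v$. Suppose that
$$s(h,\delta)=y_0+B_0\delta+\sum_{j\ge1}B_jh_j,\qquad B_0>0,\quad\sum_j|B_j|<\infty .$$
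Then (5) holds and $c=-\frac12B_0(\delta^2+v)$. Let regime $r$ have mean zero, variance $v_r$ and autocorrelation $\bar\rho$. Taking $\Psi=\delta h_j$ in Definition 7 gives $\int\delta h_j\,d\nu=\bar\rho^{\,j}\int\delta\hat\delta\,d\nu$. With $B(\bar\rho)=\sum_{j\geq0}B_j\bar\rho^{\,j}$, the best fictitious price is therefore $\hat\delta=B(\bar\rho)\delta/B_0$. Provided it always lies in $D_k$,
$$I_k(r)=\frac{B(\bar\rho)^2}{2B_0}\,v_r-\frac{B_0}2\,v .$$
This bounds the gain from a change in the persistence of prices, whatever the source of the lags.

### 3.2 Steady state demand

We now return to the objects studied by Rosaia (2019). Fix an observed regime $k$ in which $D$ is not a single point, and a continuous $Y$-valued reduced form $s$ satisfying (5). For a constant price $d$, (6) becomes
$$I(d)=\max_\nu\int\big[c(h,\hat\delta)+d\cdot s(h,\hat\delta)\big]\,d\nu,$$
where $\nu$ ranges over the laws of stationary sequences of prices in $D$.

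**Theorem 14.**

1. *A function $f:\mathbb R^J\to\mathbb R$ is compatible with $s$, as a pointwise limit of the steady state surplus $d\mapsto w_d-w_k$, if and only if it is convex, its subgradients lie in $Y$, and*
$$f\ge I,\qquad f(\bar\delta)\le0 .$$
*The function $I$ is the least such function.*
2. *A bundle $y\in Y$ is compatible with $s$, as steady state demand at price $d$, if and only if*
$$y\cdot(d-\bar\delta)\ge I(d).$$

*Proof.* For any population, (b) and (8) show that steady state demand at $d$ is a subgradient of $d\mapsto w_d$. So this function is convex, with $w_{d'}-w_d\le\max_{y\in Y}y\cdot(d'-d)$. They also give $w_k\ge w_{\bar\delta}$, and (b) bounds $w_d-w_k$ below by the imitation value. All these properties pass to limits. This proves necessity in part 1.

Conversely, take a dense sequence of distinct prices $d_j$ and subgradients $y_j\in\partial f(d_j)$. Assign surplus $0$ to regime $k$, and demand $y_j$ and surplus $f(d_j)$ to regime $d_j$. Condition (b) holds between constant regimes by convexity. Between $k$ and $d_j$ it holds because $f(d_j)\ge I(d_j)$ and
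$$f(d_j)+y_j\cdot(\bar\delta-d_j)\le f(\bar\delta)\le0 .$$
Apply Theorem 8 to regimes $k,d_1,\dots,d_n$, with an error of at most $1/n$. The resulting surplus functions are $|Y|$-Lipschitz, so they converge to $f$ everywhere.

The function $I$ is a maximum of affine functions with slopes in $Y$. Moreover $I(\bar\delta)\le0$, because $s$ is rationalizable and every population has imitation value at most $w_{\bar\delta}-w_k\le0$. So $I$ is itself compatible.

Part 2 is Corollary 12 for the two regimes $k$ and $d$, together with (8). $\square$

Fluctuations thus impose a minimal steady state response in the direction of the price change, and nothing else. Unlike the Le Chatelier principles of Dekel, Quah and Sinander (2024), this needs no complementarity in payoffs. The reason that there is no further restriction is visible in Lemma 11. Agents may have long-term options that they almost never take while prices fluctuate, but take once a price change is permanent.

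The lower bound can be close to the truth, or equal to it. In the next lemma, $\bar\psi(x)=\int\psi_k(x,\cdot)\,d\Lambda$.

**Lemma 15.** *Let $s$ be the reduced form of a model in regime $k$.*

1. *If $\rho_t\in\{0,1\}$ and $d\in D$, then $0\le w_d-w_k-I(d)\le2\alpha\Delta$. Hence the bound becomes exact on $D$ as price changes become rare.*
2. *Suppose that prices are i.i.d., that states and actions are $0,\dots,J$, and that action $j$ leads to state $j$ and yields one unit of good $j$, or nothing if $j=0$. Payoffs and shock distributions are arbitrary. Put $z=\psi_d-\bar\psi$ and $\hat d_j=d_j+z(j)-z(0)$. If $\hat d\in D$, then $w_d-w_k=I(d)$.*

*Proof.* For part 1, put $z=\psi_k(\cdot,d)-\bar\psi$ and $h=(d,d,\dots)$. Holding the fictitious price at $d$ and using (4) gives
$$I(d)\ge\xi(h,d)-Q\xi(h,d)=\alpha\,\xi(h,d)=\alpha\,\pi(h)\cdot z .$$
Also $Q\psi_k(\cdot,d)=\psi_k(\cdot,d)-\alpha z$. Part 3 of Lemma 4, applied in regime $d$ with $\Psi=\psi_k(\cdot,d)$, therefore gives $w_d\le w_k+\alpha\max z$. Finally, $\max z-\min z\le2\Delta$.

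For part 2, the choice probabilities in regime $k$ at price $\hat d$ equal those in regime $d$. So (9) holds with equality at $h=(\hat d,\hat d,\dots)$, $\hat\delta=\hat d$ and $\delta=d$. By (4), $w_d=w_k+c(h,\hat d)+d\cdot s(h,\hat d)\le w_k+I(d)$. $\square$

Part 2 covers the usual models of switching costs and migration, and the analyst need not know that the data come from such a model.

## 4 Relation with the discounted problem

In this section we show that the restrictions across regimes are specific to the average payoff criterion. Fix $\beta\in(0,1)$ and suppose that agents maximize discounted payoffs. Reduced forms are defined as before, with $V^\beta$ in place of $\psi$.

Define $b$ with an extra factor $\beta^t$ in its $t$-th term, and define $\xi$ from $b$ as before. Replace $Q$ by $\beta Q$ in the definition of $c$ and in (5). Call the resulting condition $(5_\beta)$.

**Theorem 16.** *Fix $\beta\in(0,1)$ and finitely many distinct regimes. Continuous $Y$-valued functions $(s_r)_r$ are a uniform limit of reduced forms of populations with discount factor $\beta$ if and only if each $s_r$ satisfies $(5_\beta)$. In particular, the reduced form in one regime places no restriction on steady state demand in a distinct constant regime.*

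*Proof.* Set $w=0$ and replace $Q$ by $\beta Q$ in (3) and (9). The proof of Lemma 6 then gives $V=\xi+\bar V(h)$ and $U=c+\bar V(h)-\beta\bar V(h\delta)$, and hence $(5_\beta)$ with the same slack as (3). This proves necessity.

For sufficiency, first mix $s_r$ with $y_0+\gamma\delta$ for a small $\gamma>0$. The latter satisfies $(5_\beta)$ with slack $\frac\gamma2|\delta-\hat\delta|^2$: take $U=-\frac\gamma2|\hat\delta|^2$, and let $V(\delta)$ solve $V=y_0\cdot\delta+\frac\gamma2|\delta|^2+\beta QV$. Next apply the construction of Lemma 10, with $\beta Q^\circ$ in the contraction and
$$u_{a,m}=c(m,a)-\beta\alpha\int\psi_n(m\oplus a,\cdot)\,d\Lambda .$$
This gives, for each $k$, a discounted model $\mathcal B_k$ whose reduced form in regime $k$ is as close to $s_k$ as we like. It remains to make agents in regime $r$ select $\mathcal B_r$.

Take $\phi$, $\theta_k$ and $\ell_{kr}$ from the proof of Lemma 9, and take $\gamma$ small enough that the bundles below lie in $Y$. Starting from a state $*$, the agent goes through the following stages.

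1. She chooses a label $k$, with payoff zero and bundle $y_0$.
2. She chooses $a$ in a fine finite grid of $D_k$. The bundle is $y_0+\gamma\nabla\phi(a)$ and the payoff is $\gamma[\phi(a)-a\cdot\nabla\phi(a)-\frac\beta2\theta_k(a)^2]$.
3. She chooses $a'$ in a fine finite grid of $\bigcup_rD_r$. The bundle is $y_0+\gamma\theta_k(a)\nabla\phi(a')$ and the payoff is $\gamma\theta_k(a)[\phi(a')-a'\cdot\nabla\phi(a')]$.
4. She waits $L$ periods with payoff zero and bundle $y_0$, and then enters $\mathcal B_k$.

From every state of $\mathcal B_k$ she returns to $*$ with probability $\kappa$ per period. Shocks at the new states are logit with a small scale. The model satisfies Assumption 2.

Consider regime $r$. For the moment, ignore shocks, grid errors and everything after stage 3. Apart from terms that do not depend on choices, the value of label $k$ at stage 2, at price $\delta$, is at most
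$$\gamma\Big[\phi(\delta)+\tfrac\beta2\theta_r(\delta)^2-\beta\,\ell_{kr}(\delta)\Big].$$
Equality holds for $k=r$, where $\ell_{rr}=0$. Since $Q_r\ge\alpha_r\Lambda_r$, at stage 1 label $r$ beats label $k\ne r$ at every price by at least
$$\gamma\beta^2\alpha_r\int\ell_{kr}\,d\Lambda_r>0 .$$

The terms we ignored are arbitrarily small once the grids are fine, the scale is small and $L$ is large. This holds uniformly in $\kappa$, because the value of entering $\mathcal B_k$ is bounded and is discounted by $\beta^L$. So we can make the probability of a wrong label arbitrarily small at every price.

Finally let $\kappa\to0$. At any date, the mass of agents in the four stages is at most $(L+3)\kappa$. By the contraction property, the choice probabilities inside $\mathcal B_r$ converge uniformly to the original ones. The last paragraph of the proof of Lemma 11 now shows that the reduced form in regime $r$ is arbitrarily close to that of $\mathcal B_r$. $\square$

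There is no conflict with Theorem 8. For a fixed model, part 4 of Lemma 4 implies that the discounted reduced forms converge uniformly to the undiscounted ones as $\beta\to1$. Any violation of the inequalities in Corollary 12 therefore vanishes in the limit. The construction above relies on delays that are long relative to $1/(1-\beta)$. When the state space is unknown, demand in one regime is informative about demand in another only if such delays are excluded, as they are under the undiscounted criterion.
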